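# Limits of Combining Feasible Solutions of the Multicriteria Axial Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two feasible solutions of the axial assignment problem are combined along the connected components in which they differ. We estimate the largest pool of solutions in which every two differ in at most $q$ components. For $m\ge3$ indices with $n$ values each and fixed $m$ and $q$, its size lies between $((q+1)^{m-2}/e)^n$ and $n^{O(1)}(q+1)^{(m-1)n}$ for large $n$. For three indices and large $n$, the largest pool in which no pair gives a new solution has between $1.5^n$ and $2n^34^n$ members. Hence the graph of the three-index assignment polytope has clique number $2^{\Theta(n)}$, which improves the lower bound $2^{\Omega(\sqrt n)}$. For $r\ge2$ and $n$ at least a constant multiple of $r^{4/3}$, we construct a two-criteria three-index problem with $2^{\Omega(n/r^{4/3})}$ Pareto optimal solutions, no $r$ of which can be combined into a new feasible solution. For $r\le n$, no such set has more than $(er)^{10n/r}$ members.

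*Keywords*: axial assignment problem, multicriteria problems, combining solutions, Pareto set, clique number, neighborly faces, Sperner's lemma

## 1. INTRODUCTION

Multi-index axial assignment problems describe the matching of objects of several kinds, for example, in scheduling and multisensor tracking [1, 2]. With three or more indices they are NP-hard [3], and they are often solved by heuristics that generate many feasible solutions. Afraimovich and Emelin proposed to combine such solutions, that is, to solve the problem again using only the triples that occur in them. Two solutions can be combined optimally in linear time [4], whereas combining four is NP-hard [5].

In [6], the approach was extended to two criteria. If two solutions differ in $q$ connected components, their combination problem has $2^q$ feasible solutions, and Algorithm 1 of [6] returns at most $q+1$ Pareto optimal ones. The algorithm was applied to consecutive pairs from a pool of $n$ or $n^3$ locally optimized solutions.

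This heuristic can be strengthened by solving each combination problem completely, by trying all pairs, by enlarging the pool, or by combining more than two solutions at a time. The present paper bounds what these improvements can guarantee in the worst case. There are three main results.

1. For fixed $m\ge3$ and $q$, we bound the size of an $m$-index pool in which all pairs have at most $q$ components. The bounds are exponential in $n$, and their bases are $(q+1)^{m-2}/e$ and $(q+1)^{m-1}$. For three indices and large $n$, the logarithm of the largest size is $\Theta(n\ln(q+1))$ uniformly over $1\le q\le n/2$.
2. For three indices and large $n$, there are pools of $1.5^n$ locally optimal solutions on which pairwise combining produces nothing new. This is impossible for pools of more than $2n^34^n$ solutions.
3. For every fixed $r\ge2$, the whole Pareto set of a two-criteria three-index problem can have exponential size and yield nothing new when any $r$ of its members are combined.

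The closest earlier results concern the assignment polytope. A pool in which no pair gives a new solution is exactly a clique in the graph of this polytope. Bondarenko proved that the clique number is superpolynomial for three indices and that clique numbers bound from below the complexity of direct type algorithms; see [7]. Maksimenko [8] showed that the Boolean quadric polytope with $2^h$ vertices is a face of the three-index polytope for $n=6h^2+3h$. This gives cliques of size $2^{\Omega(\sqrt n)}$, the best lower bound known to us. Inside that face there are also $r$-neighborly faces with superpolynomially many vertices for every fixed $r$ [9]. We show that both quantities are $2^{\Theta(n)}$.

For two indices, cliques and independent sets were studied in [10, 11], where recursive splitting into blocks is used. We know of no earlier estimates for $q\ge2$ with three or more indices.

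Section 2 states the problem. Section 3 proves the upper bound, and Section 4 constructs large pools. Section 5 treats Pareto sets and the combination of $r$ solutions.

## 2. PROBLEM STATEMENT

Let $[n]=\{1,\dots,n\}$. A *solution* of the $m$-index axial assignment problem is a set $x$ of $n$ tuples from $[n]^m$ in which every value occurs exactly once in each position. There are $(n!)^{m-1}$ solutions. The values of the first index are called *rows*, and $x(i)$ is the tuple of $x$ in row $i$. A *pool* is a set of solutions.

For $m=3$, the three index sets are denoted by $I$, $J$, and $K$. As in [6], $Z_2$ is the two-criteria problem

$$C(x)=\sum_{(i,j,k)\in x}c_{ijk}\to\min,\qquad D(x)=\sum_{(i,j,k)\in x}d_{ijk}\to\min .$$

The combination problem for $x^1,\dots,x^r$ is obtained by allowing only the solutions contained in $W(x^1,\dots,x^r)=x^1\cup\dots\cup x^r$.

For two solutions $x$ and $y$, consider the graph whose vertices are the $mn$ indices, two indices being adjacent if they belong to a common tuple of $x\cup y$. A common tuple of $x$ and $y$ forms a connected component by itself. The other components are called *nontrivial*, and $q(x,y)$ denotes their number. A nontrivial component has at least two rows, and $x$ and $y$ differ in each of its rows. In particular, $q(x,y)\le n/2$.

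For $S\subseteq[n]$, the *trace* $U_x(S)$ is the list of the $m-1$ sets of values occurring in positions $2,\dots,m$ of the tuples $x(i)$, $i\in S$. Part (b) of the next statement comes from [4].

**Proposition 1.** *(a) $U_x(S)=U_y(S)$ if and only if $S$ is the set of rows of a union of components.*

*(b) The set $x\cup y$ contains exactly $2^{q(x,y)}$ solutions. They are obtained by choosing, in each nontrivial component, either the tuples of $x$ or the tuples of $y$.*

**Proof.** If the traces are equal, the tuples of $x$ and of $y$ in the rows $S$ cover the same set of indices, and no other tuple of $x\cup y$ meets this set. Hence it is a union of components. Conversely, the indices of a component are partitioned both by the tuples of $x$ in its rows and by those of $y$.

Each index of a nontrivial component lies in exactly two tuples, one from $x$ and one from $y$. A solution contained in $x\cup y$ uses exactly one of them. By connectivity, the choice is the same throughout the component. ∎

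The main quantity of this paper is

$$M_m(n,q)=\max\{|F| : F \text{ is a pool and } q(x,y)\le q \text{ for all } x,y\in F\}.$$

Algorithm 1 of [6] returns one solution, plus one for each component in which the two criteria conflict. So it returns at most $q(x,y)+1$ solutions. Equality holds for all pairs if the $c_{ijk}$ are distinct powers of two and $c_{ijk}+d_{ijk}$ is constant. For these costs all solutions are Pareto optimal in $Z_2$. Thus $M_3(n,q)$ is also the largest size of a pool on which, for every choice of costs, the algorithm never returns more than $q+1$ solutions.

A pool $F$ is called *$r$-sterile* if, for all $x^1,\dots,x^r\in F$, not necessarily distinct, the set $W(x^1,\dots,x^r)$ contains no solution other than $x^1,\dots,x^r$. By Proposition 1, the largest 2-sterile pool has size $M_m(n,1)$.

**Example 1.** Let $n$ be prime, and consider the $n^2$ solutions $\{(i,i+a,i+b): i\in[n]\}$, with addition modulo $n$. If two of them have the same trace on $S$, then $S$ is invariant under a nonzero shift, so $S=\varnothing$ or $S=[n]$. The pool is therefore 2-sterile, although its members together contain all $n^3$ triples.

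The *assignment polytope* is the convex hull of the incidence vectors of all solutions. If $q(x,y)=1$, setting the variables outside $x\cup y$ to zero defines a face whose only vertices are $x$ and $y$. If $q(x,y)\ge2$, then $x+y=x'+y'$ for two other solutions, so $x$ and $y$ are not adjacent. Hence $M_m(n,1)$ is the clique number of the graph of this polytope.

## 3. AN UPPER BOUND ON THE POOL SIZE

We show that each member of the pool is determined by its traces on $q+1$ intervals of rows and a little additional information. The intervals depend on the member and are found by a topological argument.

We use Sperner's lemma in the following form. Let a $q$-dimensional simplex be triangulated. Let each vertex of the triangulation carry a label $j\in\{0,\dots,q\}$ such that its $j$th barycentric coordinate is positive. Then some cell carries all $q+1$ labels. The treatment of empty intervals below is borrowed from the rent division problem [12, 13].

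**Theorem 1.** *For all $m\ge2$, $n\ge1$, and $q\ge1$,*

$$M_m(n,q)\le (q+1)!\,n^{mq}\,(q+1)^{(m-1)n}.$$

**Proof.** Let $F$ be a pool with $q(x,y)\le q$ for all pairs. Consider the simplex

$$T=\{t\in\mathbb R^q: 0\le t_1\le\dots\le t_q\le n\}.$$

Put $t_0=0$ and $t_{q+1}=n$. The barycentric coordinates of $t$ are $(t_{j+1}-t_j)/n$, $j=0,\dots,q$.

Take the standard triangulation of $T$ by the hyperplanes $t_i\in\mathbb Z$ and $t_i-t_j\in\mathbb Z$. Its vertices are the integer points of $T$, and it has $n^q$ cells. Each cell lies in a unique cube $\prod_{j=1}^q[b_j-1,b_j]$ with integers $1\le b_1\le\dots\le b_q\le n$.

An integer point $t$ splits the rows into the intervals

$$S_j(t)=\{t_j+1,\dots,t_{j+1}\},\qquad j=0,\dots,q,$$

some of which may be empty. The *type* of $x$ at $t$ is the list of its traces on these intervals. For each $t$ and each type occurring in $F$, fix one member of $F$ of this type. Let $\bar x_t$ be the fixed member having the same type at $t$ as $x$. We now encode an arbitrary $x\in F$.

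*Step 1. Labeling.* By Proposition 1(a), every nontrivial component of the pair $x,\bar x_t$ has all its rows in one interval. There are at most $q$ such components and $q+1$ intervals. Hence, for some $j=j(t)$,

$$x(i)=\bar x_t(i)\quad\text{for all } i\in S_{j(t)}(t). \tag{1}$$

If all intervals are nonempty, choose any such $j(t)$. Otherwise, choose $j(t)$ so that $S_{j(t)}(t)$ is empty and $S_{j(t)+1}(t)$ is nonempty, with subscripts modulo $q+1$. Then (1) holds trivially.

In both cases $S_{j(t)+1}(t)\ne\varnothing$. So the labels $j(t)+1$ modulo $q+1$ satisfy the condition of Sperner's lemma. We obtain a cell whose vertices can be numbered $t^0,\dots,t^q$ so that $j(t^l)=l$ for every $l$.

*Step 2. Encoding.* Let $b_1,\dots,b_q$ describe the cube containing this cell. Put $b_0=0$, $b_{q+1}=n+1$, and

$$R_j=\{i: b_j<i<b_{j+1}\},\qquad j=0,\dots,q.$$

The code of $x$ has three parts:

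- the list $t^0,\dots,t^q$, with at most $n^q(q+1)!$ possibilities;
- the tuples $x(b_1),\dots,x(b_q)$, with at most $n^{(m-1)q}$ possibilities;
- the traces $U_x(R_0),\dots,U_x(R_q)$, with at most $(q+1)^{(m-1)n}$ possibilities.

The last bound holds because, in each of the $m-1$ positions, every value not used in the rows $b_1,\dots,b_q$ is assigned to one of the $q+1$ sets $R_j$.

*Step 3. Decoding.* Each interval $S_j(t^l)$ consists of $R_j$ and possibly some of the rows $b_1,\dots,b_q$. The code therefore determines the type of $x$ at $t^l$, and hence the solution $\bar x_{t^l}$. Since $R_l\subseteq S_l(t^l)$, equality (1) recovers $x$ on $R_l$. This works for every $l$, and the remaining rows are stored in the code.

Different members of $F$ thus have different codes. Multiplying the three counts gives the bound. ∎

## 4. CONSTRUCTING LARGE POOLS

The constructions of this section use the probabilistic method with deletions [14]. Let $m\ge3$, $\rho>0$, and

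$$p=\rho\,(e/n)^{m-1}\le1 .$$

Form a random set $H\subseteq[n]^m$ by including each tuple independently with probability $p$. Since $n!\ge(n/e)^n$, the expected number of solutions contained in $H$ is

$$(n!)^{m-1}p^n\ge\rho^n. \tag{2}$$

A solution $x\subseteq H$ is called *$\alpha$-isolated* if every other solution contained in $H$ differs from it in more than $\alpha n$ rows.

Let $x$ be $\alpha$-isolated and let $y\subseteq H$ be another solution. Replacing $x$ by $y$ on a single nontrivial component gives a solution contained in $H$. Hence

$$\text{every nontrivial component of the pair } x,y \text{ has more than } \alpha n \text{ rows.} \tag{3}$$

Define

$$g(\alpha)=\alpha^{m-2}(1-\alpha)^{1-1/\alpha},\qquad 0<\alpha\le 1/2 .$$

Then $g(\alpha)\le e\,\alpha^{m-2}$. The function $g$ is increasing, because

$$(\ln g)'(\alpha)=\frac{(m-1)\alpha+\ln(1-\alpha)}{\alpha^2}>0\quad\text{on }(0,1/2].$$

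**Proposition 2.** *Let $0<\alpha\le1/2$. Conditionally on $x\subseteq H$, the probability that $x$ is not $\alpha$-isolated is at most*

$$\sum_{2\le s\le\alpha n}(e\sqrt s)^{m-1}\bigl(\rho\,g(s/n)\bigr)^s. \tag{4}$$

*If $m$, $\alpha$, and $\rho$ are fixed and $\rho g(\alpha)<1$, this sum tends to zero as $n\to\infty$.*

**Proof.** Distinct solutions differ in at least two rows. At most $\binom ns(s!)^{m-1}$ solutions differ from $x$ in exactly $s$ rows, and each of them lies in $H$ with conditional probability $p^s$. The inequalities

$$s!\le e\sqrt s\,(s/e)^s,\qquad \binom ns\le\frac{n^n}{s^s(n-s)^{n-s}}$$

give (4).

For fixed $s$, the $s$th term tends to zero as $n\to\infty$. It is also bounded by $(e\sqrt s)^{m-1}(\rho g(\alpha))^s$, and these bounds form a convergent series. Dominated convergence proves the second claim. ∎

**Theorem 2.** *(a) Fix $m\ge3$, $q\ge1$, and a positive $\lambda<(q+1)^{m-2}(1+1/q)^{-q}$. Then $M_m(n,q)\ge\lambda^n$ for all sufficiently large $n$. In particular, one may take $\lambda=(q+1)^{m-2}/e$.*

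*(b) For all $n$ and $q$ with $1\le q\le n/2$,*

$$M_3(n,q)\ge\frac12\left(\frac{q+1}{20}\right)^n .$$

**Proof.** Put $\alpha=1/(q+1)$. By (3), any two $\alpha$-isolated solutions have at most $q$ nontrivial components. So $M_m(n,q)$ is at least the expected number of $\alpha$-isolated solutions.

(a) We have $1/g(\alpha)=(q+1)^{m-2}(1+1/q)^{-q}$. Choose $\rho$ with $\lambda<\rho<1/g(\alpha)$. By (2) and Proposition 2, the expectation is at least $(1-o(1))\rho^n$.

(b) Take $\rho=(q+1)/20$, so that $p<1$. For $s\le\alpha n$, we have $\rho g(s/n)\le e/20<1/7$. The sum (4) is therefore at most

$$e^2\sum_{s\ge2}s\,7^{-s}=\frac{13e^2}{252}<\frac12 .$$

It remains to apply (2). ∎

For fixed $q$, Theorems 1 and 2 give

$$(m-2)\ln(q+1)-1\le\liminf_{n\to\infty}\frac{\ln M_m(n,q)}{n}\le\limsup_{n\to\infty}\frac{\ln M_m(n,q)}{n}\le(m-1)\ln(q+1).$$

The ratio of the two bounds tends to 1 as $m\to\infty$.

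For $m=3$ and $q=1$, the case most relevant to [6], Theorem 2 gives only $\lambda<1$. Here we allow components as small as $n/4$ and then thin the pool at random.

Call $y\ne x$ a *neighbor* of $x$ if it differs from $x$ in at most $n/4$ rows, or if it is obtained by permuting the values of one index among the triples of $x$. Neighbors of the second kind are those examined by the local optimization procedure of [15], which is used in [6].

**Theorem 3.** *For all sufficiently large $n$, there are a set $H\subseteq[n]^3$ and a 2-sterile pool $F$ of at least $1.5^n+1$ solutions contained in $H$ such that no neighbor of a member of $F$ is contained in $H$. Consequently,*

$$1.5^n\le M_3(n,1)\le 2n^34^n .$$

**Proof.** The upper bound is a case of Theorem 1. For the construction, take $\rho=5/3$ and $\lambda=1.52$. Choose $H$ as above. Independently, mark each of the $(n!)^2$ solutions with probability $(\lambda/\rho)^n$. By (2), the expected number of marked solutions in $H$ is at least $\lambda^n$.

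Call $y$ a *partner* of $x$ if the rows in which they differ can be split into two sets $A$ and $B$ such that

$$|A|,|B|>n/4,\qquad U_x(A)=U_y(A),\qquad U_x(B)=U_y(B).$$

Let $F$ consist of the marked solutions in $H$ that have no neighbor in $H$ and no marked partner in $H$.

All members of $F$ are $\frac14$-isolated. Suppose two of them had at least two nontrivial components. Let $A$ be the rows of one of these components and $B$ the rows of the others. By (3), the two solutions would be partners, which is excluded. So $F$ is 2-sterile.

It suffices to prove that a given solution $x$, conditionally on being marked and contained in $H$, belongs to $F$ with probability $1-o(1)$. The expected size of $F$ is then at least $(1-o(1))1.52^n$.

*Neighbors.* Since $\rho g(1/4)=80/81<1$, Proposition 2 shows that $H$ contains a neighbor of the first kind with probability $o(1)$. At most $3n^s$ neighbors of the second kind have exactly $s$ triples outside $x$. Their expected number in $H$ is at most $3\sum_{s\ge2}(np)^s=o(1)$.

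*Partners.* Let $|A|=a=\alpha n$, $|B|=b=\beta n$, and $\gamma=1-\alpha-\beta$. The expected number of marked partners in $H$ with these sizes is at most

$$\left(\frac\lambda\rho\right)^n\frac{n!}{a!\,b!\,(n-a-b)!}\,(a!\,b!)^2p^{a+b}. \tag{5}$$

Put $f(u)=-u\ln u$, with $f(0)=0$. The multinomial coefficient in (5) is at most $\exp\bigl(n(f(\alpha)+f(\beta)+f(\gamma))\bigr)$. Also,

$$(a!)^2p^a\le e^2n\,\rho^a\exp(-2nf(\alpha)),$$

and similarly for $b$. Hence (5) is at most $e^4n^2\lambda^n\exp(-n\Phi)$, where

$$\Phi=f(\alpha)+f(\beta)+\gamma\ln(\rho\gamma).$$

We claim that $\Phi>0.43$ whenever $\alpha,\beta\ge1/4$ and $\gamma\ge0$. In this range $\gamma\le1/2$, and the concavity of $f$ gives

$$f(\alpha)+f(\beta)\ge f(1/4)+f(3/4-\gamma).$$

We also use the inequality $\gamma\ln(\kappa\gamma)\ge-1/(e\kappa)$, valid for $\kappa>0$. Consider two cases.

1. If $\gamma\le1/4$, concavity on $[1/2,3/4]$ gives $f(3/4-\gamma)\ge f(3/4)+\gamma\ln(27/16)$. Taking $\kappa=27\rho/16=45/16$, we obtain
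$$\Phi\ge f(1/4)+f(3/4)-\frac{16}{45e}>0.562-0.131>0.43 .$$

2. If $\gamma\ge1/4$, then $f(3/4-\gamma)\ge f(1/4)=f(1/2)=\frac12\ln2$. Hence
$$\Phi\ge\ln2-\frac3{5e}>0.47 .$$

Since $\ln\lambda<0.42$, the sum of (5) over all $a$ and $b$ is at most $e^4n^4\exp(-0.01n)=o(1)$. ∎

**Corollary 1.** *There is an $n_0$ such that, for all $n\ge n_0$ and $1\le q\le n/2$,*

$$(q+1)^{n/15}\le M_3(n,q)\le(q+1)^{6n}.$$

**Proof.** We have $(q+1)!\le n^q$. Since $\ln(1+u)/u$ decreases, we also have $n^q\le(q+1)^n$. Theorem 1 now gives the upper bound.

If $q+1\le400$, the lower bound follows from Theorem 3, because $1.5^{15}>400$. Otherwise, Theorem 2(b) gives $M_3(n,q)\ge\frac12(q+1)^{n/2}$. ∎

**Corollary 2.** *For all sufficiently large $n$, there are a problem $Z_2$ with costs in $\{0,1,n+1\}$ and a 2-sterile pool of at least $1.5^n$ solutions with the following properties. Every member of the pool is strictly better than all its neighbors in both criteria. Every member has $C=D>n/4$, whereas the only Pareto optimal solution has $C=D=0$.*

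**Proof.** Take $H$ and $F$ from Theorem 3 and choose $x^*\in F$. Let both costs be $0$ on $x^*$, $1$ on $H\setminus x^*$, and $n+1$ outside $H$. Use the pool $F\setminus\{x^*\}$.

Each of its members differs from $x^*$ in more than $n/4$ rows, so its criteria values lie in $(n/4,n]$. Each neighbor uses a triple outside $H$ and costs at least $n+1$. ∎

On this instance, no sequence of local improvements and pairwise combinations ever leaves the pool, whichever algorithm solves the combination problems.

## 5. PARETO SETS THAT CANNOT BE OBTAINED BY COMBINING

From now on, $m=3$. We construct a problem whose whole Pareto set is $r$-sterile.

The idea is to embed a frameproof code [16] into the assignment problem. In such a code, no codeword can be assembled from the symbols of $r$ others. To keep $n$ linear in the message length, the code must be computed by a small circuit.

We use the following result of Spielman [17]. There is a constant $\delta\in(0,1/2)$ such that, for every $t$, some Boolean circuit with $O(t)$ two-input gates maps $t$ bits to $N=O(t)$ bits, and the images of distinct inputs differ in at least $\delta N$ positions. Such codes were also used to build hash functions of linear circuit size in [18].

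A *register* of a circuit consists of three disjoint groups of gates such that, on every input, exactly one gate in each group has value 1. These three gates form the *state* of the register.

**Proposition 3.** *For all $t\ge1$ and $r\ge2$, there is a circuit with $t$ inputs, $O(r^{4/3}t)$ two-input gates, and a family of pairwise disjoint registers with the following property. For every input $z$ and all inputs $z^1,\dots,z^r$ different from $z$, the state of some register on $z$ differs from its state on each of $z^1,\dots,z^r$. The constant in $O(\cdot)$ is absolute.*

**Proof.** Start with Spielman's circuit. Put $\ell=\lceil\frac13\log_2(8r)\rceil$, and choose an odd $b=O(\ell)$ with $(1-2\delta)^b\le1/(3\ell)$.

A *test bit* is the sum modulo 2 of $b$ output bits chosen independently and uniformly. If the images of two inputs differ in a fraction $\delta'\ge\delta$ of the positions, a test bit is the same on both with probability

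$$\frac{1+(1-2\delta')^b}{2}\le\frac12\left(1+\frac1{3\ell}\right).$$

To build a register, take $3\ell$ independent test bits and split them into three words of length $\ell$. For each word, add a binary decoding tree with $2^\ell$ outputs, one for each value of the word. These outputs form the three groups. A register needs $O(\ell^2+2^\ell)=O(r^{1/3})$ gates.

The states of a register on two distinct inputs coincide with probability at most $e\,2^{-3\ell}<1/(2r)$. So it fails for a given list $z,z^1,\dots,z^r$ with probability less than $1/2$.

Take $(r+1)t+1$ independent registers. There are at most $2^{(r+1)t}$ lists. Hence, with positive probability, there is no list for which all registers fail. ∎

**Theorem 4.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $r\ge2$ and $\Lambda\ge1$ be integers, and let $t=\lfloor\varepsilon n/r^{4/3}\rfloor\ge1$. Then some problem $Z_2$ of dimension $n$ with positive integer costs has an $r$-sterile Pareto set of exactly $2^t$ solutions with distinct criteria values. Every other solution is worse than each of them by a factor greater than $\Lambda$ in both criteria.*

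**Proof.** Take the circuit of Proposition 3. Its inputs and gates are called *nodes*. Adding at most $t$ gates, we may assume that every input is an operand of some gate.

*Step 1. A system of sets.* Give each gate three *ports*, two attached to its operands and one attached to the gate itself. The ground set consists of the gates, the ports, and one *terminal* $\hat v$ for each gate $v$ belonging to a register. Introduce two kinds of sets.

- For each node $v$, the set $E_v$ contains all ports attached to $v$, together with $\hat v$ if it exists.
- For each gate $v$ and each of the four lines $\sigma$ of its truth table, the set $E_{v,\sigma}$ contains $v$ and those of its three ports that have value 1 in $\sigma$.

A selection of these sets is *admissible* if they are pairwise disjoint and cover all elements except possibly some terminals.

Give a node $v$ the value 0 if $E_v$ is selected and the value 1 otherwise. To cover a gate $v$ exactly once, exactly one set $E_{v,\sigma}$ must be selected. A port of $v$ is then covered exactly once if and only if its value in $\sigma$ equals the value of the node to which it is attached.

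Admissible selections therefore correspond bijectively to computations of the circuit, that is, to inputs $z\in\{0,1\}^t$. A terminal $\hat v$ is left uncovered exactly when $v$ has value 1.

*Step 2. Triples for the sets.* We define a set $H$ of allowed triples, using a variant of the ring from the NP-completeness proof for three-dimensional matching [3].

For each element $u$ of the ground set, create indices $u^I\in I$, $u^J\in J$, and $u^K\in K$. For each set $E=\{u_1,\dots,u_s\}$ of Step 1, create new indices $i_a\in I$, $j_a\in J$, and $k_a\in K$ for $a=1,\dots,s$, and put $j_{s+1}=j_1$. Include in $H$ the *passive* triples $(i_a,j_a,k_a)$ and the *active* triples

$$(u_a^I,u_a^J,k_a),\qquad (i_a,j_{a+1},u_a^K).$$

Each new index lies in exactly one passive and one active triple, and these indices connect all triples of $E$. So a solution contained in $H$ uses either all passive triples of $E$ and no active ones, or the reverse. In the second case, we say that $E$ is selected. Its active triples then cover all three copies of each of its elements.

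*Step 3. Triples for the registers.* For each register and each choice of gates $v_1,v_2,v_3$ from its first, second, and third group, include in $H$ the triples

$$(\hat v_1^I,\hat v_2^J,\hat v_3^K),\qquad(\hat v_2^I,\hat v_3^J,\hat v_1^K),\qquad(\hat v_3^I,\hat v_1^J,\hat v_2^K). \tag{6}$$

These triples involve only terminals. Hence the sets selected by a solution contained in $H$ form an admissible selection and define an input $z$.

In each register, exactly nine indices remain uncovered by the triples of Step 2. They are the copies of the three terminals of its state on $z$. The only triples (6) on these nine indices are the three triples of this state, and they cover each index once. Thus $H$ contains exactly one solution $x^z$ for each $z\in\{0,1\}^t$, and no other solutions.

*Step 4. Sterility and dimension.* Suppose that $x^z\subseteq W(x^{z^1},\dots,x^{z^r})$ and that $z$ differs from all of $z^1,\dots,z^r$. Each triple (6) determines the register and its state. By Proposition 3, $x^z$ then contains a triple belonging to none of the solutions $x^{z^1},\dots,x^{z^r}$, a contradiction. Every solution contained in this union lies in $H$, so the pool $\{x^z\}$ is $r$-sterile.

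The sets $I$, $J$, and $K$ have the same size, equal to the number of elements plus the total size of the sets of Step 1. This is $O(r^{4/3}t)$, which is at most $n$ for a suitable $\varepsilon$. Adding disjoint triples on new indices makes the dimension exactly $n$.

*Step 5. Costs.* For the $a$th input node $v$, choose one passive triple of $E_v$ and give it weight $w=2^{a-1}$. This triple belongs to $x^z$ exactly when $z_a=1$. Give all other triples of $H$ weight $w=0$.

Put $c=1+w$ and $d=2^t-w$ on $H$, and $c=d=\Lambda n2^t+1$ outside $H$. With $\nu(z)=\sum_a z_a2^{a-1}$, we obtain

$$C(x^z)=n+\nu(z),\qquad D(x^z)=n2^t-\nu(z).$$

These $2^t$ points are distinct and pairwise incomparable, and their coordinates do not exceed $n2^t$. Every other solution uses a triple outside $H$, so both its criteria exceed $\Lambda n2^t$. ∎

Consider any procedure that starts from a pool of solutions within a factor $\Lambda$ of Pareto optimal ones and repeatedly combines at most $r$ solutions. On this instance it never produces a new solution. It obtains the Pareto set only if the initial pool already contains all of it.

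The next theorem shows that the exponent in Theorem 4 is optimal up to a factor $O(r^{1/3}\ln r)$. It adapts the block argument for frameproof codes [19], with traces in place of symbols.

**Theorem 5.** *For $2\le r\le n$, every $r$-sterile pool of three-index solutions has at most $(er)^{10n/r}$ members.*

**Proof.** Let $F$ be such a pool with $|F|\ge2$, and let $x\in F$. For $y\in F\setminus\{x\}$, denote by $\Delta(y)$ the set of rows in which $y$ differs from $x$. Since $F$ is 2-sterile, $\Delta(y)$ is the set of rows of a single component.

Any two sets $\Delta(y)$ and $\Delta(y')$ intersect, since otherwise $x\subseteq y\cup y'$. The intervals $[\min\Delta(y),\max\Delta(y)]$ therefore have a common row $b$.

Put $h=\lceil n/(r-1)\rceil$. Split the rows below $b$, and separately those above $b$, into intervals of at most $h$ rows. This can be done with at most $r$ intervals in total, because

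$$\left\lceil\frac{b-1}h\right\rceil+\left\lceil\frac{n-b}h\right\rceil<\frac{n-1}h+2<r+1 .$$

By the choice of $b$, none of these intervals contains a set $\Delta(y)$.

Suppose that for each of these intervals $S$ there is a $y_S\in F\setminus\{x\}$ with $y_S(b)=x(b)$ and $U_{y_S}(S)=U_x(S)$. By Proposition 1(a), $\Delta(y_S)$ is either contained in $S$ or disjoint from it. The first case is excluded, so $y_S$ agrees with $x$ on $S\cup\{b\}$. Then $x$ is contained in the union of at most $r$ other members of $F$, a contradiction.

Consequently, for some interval $S$, the triple $x(b)$, the interval $S$, and the trace $U_x(S)$ identify $x$ within $F$. Counting these data gives

$$|F|\le n^4\sum_{s\le h}\binom ns^2\le n^4\left(\frac{en}h\right)^{2h}.$$

Since $n/r\le h\le3n/r$, the last factor is at most $(er)^{6n/r}$. The function $\ln(eu)/u$ decreases for $u\ge1$, so $n\le(er)^{n/r}$. The bound follows. ∎

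A face of a polytope is *$r$-neighborly* if every set of at most $r$ of its vertices is the vertex set of a face.

**Corollary 3.** *For every fixed $r\ge2$, the largest number of vertices of an $r$-neighborly face of the three-index axial assignment polytope is $2^{\Theta(n)}$.*

**Proof.** Set the variables outside the set $H$ of Theorem 4 to zero. This defines a face with the $2^t$ vertices $x^z$. By sterility, setting to zero the variables outside the union of at most $r$ of these vertices defines a face with exactly those vertices.

Conversely, the vertices of an $r$-neighborly face are pairwise adjacent. By Theorem 1, there are at most $2n^34^n$ of them. ∎

## 6. CONCLUSIONS

For the three-index problem and large $n$, the pool size that guarantees a pair with more than $q$ nontrivial components is $(q+1)^{\Theta(n)}$ throughout the range $1\le q<\lfloor n/2\rfloor$. In particular, exponentially many solutions are needed to guarantee even one new solution. This remains true if every combination problem is solved completely and any fixed number of Pareto optimal solutions are combined at a time.

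These are worst-case statements, and the examples are obtained by random choice. They do not conflict with the gains observed in [6] on small random instances. They show that a guarantee for polynomial-size pools must use properties of the costs or of the way the pool is generated.

Two gaps remain. The exact exponential growth rate of $M_3(n,1)$ is not determined; we have placed its base between $1.5$ and $4$. For growing $r$, the logarithm of the largest size of an $r$-sterile pool lies between $\Omega(n/r^{4/3})$ and $O(n\ln r/r)$ in the range of Theorem 4, and its exact dependence on $r$ is open.
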